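\documentclass[12pt,a4paper,oneside]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\X}{\mathbb{X}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{An elementary proof of the sufficientness postulates\\ for extended feature allocation models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extended feature allocation models place a general point process prior on the labels and the probabilities of the features. Beraha, Camerlenghi and Ghilotti derived their marginal, posterior and predictive distributions. They also characterized the priors under which the prediction of new features uses only the sample size, or only the sample size and the number of observed features. We obtain all these results from one counting identity. The characterization follows from a recursion for the law of the sample and the Weierstrass approximation theorem. Its proof needs no Palm calculus, no earlier characterization theorem and no moment assumption. We also show that the characterization is false if features of probability one are allowed, and give a version that covers them.
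\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

In a feature allocation model every individual displays a finite set of features, which may be shared with other individuals \citep{BPJ13}. The best known example is the Indian buffet process \citep{GG05}. For this model, and more generally for completely random measure priors, the law of the features that the next individual will reveal depends on the sample only through its size \citep{James17}. For product-form models \citep{BFRT18}, the number of observed features may also matter. A sufficientness postulate, in the tradition of \citet{Zabell82}, takes such a property as a requirement and asks which priors satisfy it. Answers within the class of scaled processes were given by \citet{CF21} and \citet{CFMB24}.

\citet{BCG25} treat general point process priors, which define what they call \emph{extended feature allocation models}. Their Theorems 1--3 express the marginal, posterior and predictive laws through reduced Palm distributions. Their Theorem 4 identifies the first postulate with Poisson priors, and the second with mixed Poisson and mixed binomial priors.

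The only proof of that theorem known to us is theirs. It starts from the posterior formula and restates the postulates as invariance properties of the Palm kernels of all orders. It then uses the Palm algebra, the Slivnyak--Mecke theorem, the Palm distributions of mixed Poisson and mixed binomial processes, and a characterization due to \citet[Theorem 5.3]{Kal73}. The last is proved again there, by way of local Palm probabilities and an extension result \citep[Theorem 3.7]{Kal17}. The initial restatement is taken as evident. However, the predictive law averages over the probabilities of both the observed and the unseen features, and at a fixed sample size it does not control the Palm kernels (Remark~\ref{rem:fixed}).

\subsection{Our contributions}

We give a short and self-contained proof, which works with the sample rather than with the Palm kernels of the prior. It rests on three observations.
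\begin{enumerate}
\item[(1)] Turning an unseen feature of probability $s$ into a feature displayed by $m$ given individuals multiplies the likelihood by $\{s/(1-s)\}^m$. Hence the law of a sample with $k+1$ features is determined by the law of a sample with $k$ features and the posterior \emph{mean} of the unseen ones.
\item[(2)] The expected numbers of future discoveries are the moments of that posterior mean. Under the postulates it therefore depends on the sample only through $k$, and the observed features are independent and identically distributed (i.i.d.).
\item[(3)] Feature probabilities are limiting frequencies, so the prior inherits this structure.
\end{enumerate}
Of the tools listed above only the extension result remains, and we include its short proof. The identity behind (1) also gives Theorems 1--3 of \citet{BCG25} in a few lines, with no computation of Laplace functionals.

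One correction is needed. The original statement of Theorem 4 allows features of probability exactly one, and is then false (Remark~\ref{rem:one}). We prove it for every prior without such features, and we drop the assumption of $\sigma$-finite moment measures. Corollary~\ref{cor:one} is a version valid for all priors.

Several ideas come from earlier work. The counting identity is the usual computation for independent thinnings, which leads to the Palm formula of \citet{Karr86} for the deleted points; see \citet[Theorem 18]{Rafler17}. The closest argument to ours is that of \citet{Nehring14}. He uses the odds factor in (1), together with Mecke's characterization, to prove the theorem of \citet{Fichtner75} that only Poisson processes split into independent parts under thinning; see also \citet{AF07} and \citet{NRZ16}. In those characterizations the retention probability is a known constant and the hypothesis concerns the entire deleted process. Here the retention probabilities are latent and the hypothesis concerns only the next observation, which is what (2) and (3) address. Finally, deducing that points are i.i.d.\ because a randomly chosen one is independent of the others is the idea of Kallenberg's proof, as presented by \citet{BCG25}.

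\subsection{Outline of the paper}

Section~\ref{sec:model} fixes the notation. Section~\ref{sec:bayes} states the marginal, posterior and predictive formulas, and Section~\ref{sec:suff} states the characterization. Theorems are numbered as in \citet{BCG25}. A brief discussion follows, and the supplementary material contains the proofs of all four theorems.

\section{Extended feature allocation models}\label{sec:model}

\subsection{Background on point processes}

A point process is \emph{mixed binomial} if it is distributed as $\sum_{\ell=1}^M\delta_{W_\ell}$, where the $W_\ell$'s are i.i.d.\ from a law $G$ and independent of the finite random integer $M$. It is \emph{mixed Poisson} if, given a random variable $\gamma\in[0,\infty)$, it is Poisson with intensity $\gamma\nu$ for a fixed $\sigma$-finite measure $\nu$. The respective Laplace functionals, at $f\ge0$, are
\begin{equation}\label{eq:laplace}
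\E\Big[\Big\{1-\int(1-e^{-f})\,\dd G\Big\}^{M}\Big]
\qquad\text{and}\qquad
\E\exp\Big\{-\gamma\int(1-e^{-f})\,\dd\nu\Big\}.
\end{equation}
A Poisson process of finite intensity is the same as a mixed binomial process with $M$ Poisson distributed. We use two elementary properties; see \citet[Chapters 3 and 5]{LP17} for background.
\begin{enumerate}
\item[(a)] The Poisson, mixed Poisson and mixed binomial classes are each closed under restriction, independent marking and measurable maps. For maps we require the image process to be almost surely (a.s.) finite on each of countably many sets covering the space, so that $\nu$ stays $\sigma$-finite.
\item[(b)] If $\Phi$ is mixed Poisson or mixed binomial and $\Phi(C)<\infty$ a.s., then its restrictions to $C$ and $C^c$ are conditionally independent given $\Phi(C)$. Indeed, given $\Phi(C)$ and the points outside $C$, the points in $C$ are i.i.d.\ from the normalized restriction of $\nu$ or $G$. If $\Phi$ is Poisson, the two restrictions are independent.
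\end{enumerate}
We write $\E[U;H]$ for the expectation of $U$ times the indicator of the event $H$.

\subsection{Model definition}

Let $\X$ be a Polish space and let $\Psi=\sum_j\delta_{Y_j}$ be a point process on $\X\times(0,1]$, with finitely or countably many points $Y_j=(X_j,S_j)$. Feature $j$ has label $X_j$ and probability $S_j$. Features are identified by their labels, which are distinct, so $\Psi$ carries the same information as $\mu=\sum_jS_j\delta_{X_j}$. Given the $Y_j$'s, let the $A_{i,j}$'s be independent Bernoulli variables with means $S_j$. The observations are the Bernoulli processes
\begin{equation}\label{eq:model}
Z_i=\sum_jA_{i,j}\delta_{X_j},\qquad i\ge1.
\end{equation}
As in \citet{BCG25}, we assume $Z_i(\X)<\infty$ a.s. By the Borel--Cantelli lemma $\sum_jS_j<\infty$ a.s., so $\Psi$ is finite on $\X\times(\varepsilon,1]$ for every $\varepsilon>0$.

Let $\F_n$ be the $\sigma$-field generated by the sample $\bm Z=(Z_1,\ldots,Z_n)$, and let $K_n$ be the number of features that it displays. We denote by $\Psi'_n$ the process of the points $Y_j$ not displayed in $\bm Z$, and by $Z'_{n+1}$ the part of $Z_{n+1}$ due to these points.

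The \emph{pattern} of feature $j$ is the vector $(A_{1,j},\ldots,A_{n,j})$. List the $K_n$ observed features in uniformly random order, using independent auxiliary randomness. Write $\bm X^*$, $\bm S^*$ and $\bm A^*$ for the vectors of their labels, probabilities and patterns, and set $\bm Y^*=(\bm X^*,\bm S^*)$. Up to the order, the sample is the list of the pairs $W_\ell=(X^*_\ell,A^*_\ell)$, which lie in $\W_n=\X\times(\{0,1\}^n\setminus\{0\})$. For fixed $n$, its marginal distribution is described by the finite symmetric measures
\begin{equation}\label{eq:J}
J_k(D)=k!\,\Pp\{K_n=k,\ (W_1,\ldots,W_k)\in D\},\qquad D\subseteq\W_n^k,
\end{equation}
with $J_0=\Pp(K_n=0)$. For a pattern $a$ with $|a|$ ones and a configuration $\psi=\sum_j\delta_{(x_j,s_j)}$, put
\[
w_a(s)=s^{|a|}(1-s)^{n-|a|},\qquad v_n(\psi)=\prod_j(1-s_j)^n.
\]
These are the probabilities that a feature has pattern $a$, and that all features of $\psi$ remain unseen.

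\section{Bayesian analysis of extended feature models}\label{sec:bayes}

In this section only, suppose that the factorial moment measures $M_\Psi^{(k)}$ are $\sigma$-finite, and disintegrate them as $M_\Psi^{(k)}(\dd\bm x\,\dd\bm s)=\rho^{(k)}(\dd\bm s\mid\bm x)\,\tilde m^{(k)}(\dd\bm x)$. For a vector $\bm j=(j_1,\ldots,j_k)$ of distinct indexes, let $\bm Y_{\bm j}=(Y_{j_1},\ldots,Y_{j_k})$ and $\Psi_{-\bm j}=\Psi-\sum_\ell\delta_{Y_{j_\ell}}$. The reduced Palm versions $\Psi^!_{\bm x,\bm s}$ are defined by requiring, for all measurable $h\ge0$,
\begin{equation}\label{eq:palm}
\E\sum_{\bm j}h(\bm Y_{\bm j},\Psi_{-\bm j})
=\int\E\,h\big((\bm x,\bm s),\Psi^!_{\bm x,\bm s}\big)\,M_\Psi^{(k)}(\dd\bm x\,\dd\bm s).
\end{equation}
For $k=0$, the reduced Palm version is $\Psi$ itself and the measure is a unit mass.

\begin{theorem}\label{thm:marg}
At labels $\bm x$ and nonzero patterns $\bm a$, with frequencies $m_\ell=|a_\ell|$, the marginal distribution of the sample is
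\[
J_k(\dd\bm x\times\{\bm a\})=\int_{(0,1]^k}\E\{v_n(\Psi^!_{\bm x,\bm s})\}\prod_{\ell=1}^ks_\ell^{m_\ell}(1-s_\ell)^{n-m_\ell}\,\rho^{(k)}(\dd\bm s\mid\bm x)\;\tilde m^{(k)}(\dd\bm x).
\]
\end{theorem}

\begin{theorem}\label{thm:post}
Given a sample with labels $\bm x$ and frequencies $m_1,\ldots,m_k$, one has $\mu=\sum_{\ell=1}^kS^*_\ell\delta_{x_\ell}+\mu'$, where $\mu'(B)=\int_{B\times(0,1]}s\,\Psi'_n(\dd x\,\dd s)$ and
\begin{enumerate}
\item[(i)] the law of $\bm S^*$ is proportional to $\E\{v_n(\Psi^!_{\bm x,\bm s})\}\prod_{\ell}s_\ell^{m_\ell}(1-s_\ell)^{n-m_\ell}\rho^{(k)}(\dd\bm s\mid\bm x)$;
\item[(ii)] given also $\bm S^*=\bm s$, the law of $\Psi'_n$ has density proportional to $v_n$ with respect to the law of $\Psi^!_{\bm x,\bm s}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:pred}
Given the same sample, $Z_{n+1}=\sum_{\ell=1}^kA^*_{n+1,\ell}\delta_{x_\ell}+Z'_{n+1}$ is generated as follows. Draw $(\bm S^*,\mu')$ as in Theorem~\ref{thm:post}. Then draw, independently, Bernoulli variables $A^*_{n+1,\ell}$ with means $S^*_\ell$ and a Bernoulli process $Z'_{n+1}$ with parameter $\mu'$.
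\end{theorem}

The three statements are proved together in Section~\ref{app:count}. None of them is needed for the characterization below.

\section{Sufficientness postulates}\label{sec:suff}

Consider the following requirements on the prediction of new features.
\begin{enumerate}
\item[(P1)] For every $n\ge1$, the conditional law of $Z'_{n+1}$ given $\F_n$ depends a.s.\ only on $n$.
\item[(P2)] For every $n\ge1$, the conditional law of $Z'_{n+1}$ given $\F_n$ depends a.s.\ only on $n$ and $K_n$.
\end{enumerate}

\begin{theorem}\label{thm:suff}
In model \eqref{eq:model}, suppose that a.s.\ no $S_j$ equals one. Then
\begin{enumerate}
\item[(i)] \textup{(P1)} holds if and only if $\Psi$ is a Poisson process;
\item[(ii)] \textup{(P2)} holds if and only if $\Psi$ is a mixed Poisson or a mixed binomial process.
\end{enumerate}
The two ``if'' statements also hold when some $S_j$ may equal one.
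\end{theorem}

The proof is in Section~\ref{app:suff}. The next two remarks explain the form of the statement.

\begin{remark}\label{rem:one}
The condition $S_j<1$, which is absent from \citet{BCG25}, cannot be omitted. Take $\Psi=\delta_{(x,1)}+\delta_{(y,1)}$ with $x\ne y$ fixed. Then $Z'_{n+1}=0$ for all $n\ge1$, so both postulates hold. Yet $\Psi$ is not mixed Poisson, since it always has two points. Nor is it mixed binomial, since two i.i.d.\ draws from a two-point set coincide with positive probability. The value $\gamma=0$ must also be allowed for mixed Poisson processes: a prior that is empty with probability $1/2$, and otherwise Poisson with infinitely many points, satisfies (P2).
\end{remark}

\begin{remark}\label{rem:fixed}
Finitely many sample sizes do not suffice. Fix $n$, and let $Q_0\ne Q_1$ be laws on $(0,1)$ with the same first $n+1$ moments. Take a Poisson number of i.i.d.\ labels from a diffuse law, toss one fair coin $\theta$, and draw the $S_j$'s independently from $Q_\theta$. The law of $(Z_1,\ldots,Z_{n+1})$ is the same as under a Poisson prior, so (P1) holds up to sample size $n$. However, given that $\Psi$ has two points, their probabilities are dependent. Thus $\Psi$ is neither mixed Poisson nor mixed binomial.
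\end{remark}

Features of probability one are covered if the postulates are imposed on observations in which each occurrence is recorded with a fixed probability $p$.

\begin{corollary}\label{cor:one}
Let $\Psi$ be any prior in model \eqref{eq:model}, and let $p\in(0,1)$. Then $\Psi$ is Poisson if and only if the model directed by $p\mu$ satisfies \textup{(P1)}. It is mixed Poisson or mixed binomial if and only if that model satisfies \textup{(P2)}.
\end{corollary}

This is Theorem~\ref{thm:suff} applied to the image of $\Psi$ under the one-to-one map $(x,s)\mapsto(x,ps)$.

\section{Discussion}

The proof uses less than the postulates provide. In part (i), it is enough that the predictive \emph{mean} $\E\{Z'_{n+1}(B)\mid\F_n\}$ be nonrandom for all $n$ and $B$. In part (ii), it is enough that this mean and the predictive law of the \emph{number} of new features depend only on $n$ and $K_n$. In particular, under any non-Poisson prior with $S_j<1$, the data affect the expected number of new features in some set of labels, at some sample size.

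\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theHequation}{S\arabic{equation}}

\begin{center}\Large Supplementary material\end{center}

\section*{Organization of the supplementary material}

Section~\ref{app:count} proves the counting identity and Theorems~\ref{thm:marg}--\ref{thm:pred}. Section~\ref{app:mb} proves the extension result for mixed binomial processes. Section~\ref{app:suff} proves Theorem~\ref{thm:suff}.

\section{A counting identity and proof of Theorems \ref{thm:marg}--\ref{thm:pred}}\label{app:count}

\begin{lemma}\label{lem:count}
In model \eqref{eq:model}, for every $k\ge0$ and measurable $h\ge0$,
\[
k!\,\E\big[h(\bm Y^*,\bm A^*,\Psi'_n);\,K_n=k\big]
=\sum_{\bm a}\E\sum_{\bm j}h(\bm Y_{\bm j},\bm a,\Psi_{-\bm j})\,v_n(\Psi_{-\bm j})\prod_{\ell=1}^kw_{a_\ell}(S_{j_\ell}),
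\]
where $\bm a$ runs over $k$-tuples of nonzero patterns and $\bm j$ over $k$-tuples of distinct indexes.
\end{lemma}

\begin{proof}
Condition on the $Y_j$'s. The list has indexes $\bm j$ and patterns $\bm a$ exactly when these features have these patterns, all the others are unseen, and the right one of $k!$ orders is drawn. This event has probability $v_n(\Psi_{-\bm j})\prod_\ell w_{a_\ell}(S_{j_\ell})/k!$. As $\bm j$ and $\bm a$ vary, these countably many events partition $\{K_n=k\}$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:marg}--\ref{thm:pred}]
By Lemma~\ref{lem:count} and definition \eqref{eq:palm}, the joint law of $(\bm X^*,\bm S^*,\Psi'_n)$ on the event $\{K_n=k,\bm A^*=\bm a\}$ is
\[
\frac1{k!}\;v_n(\psi)\,\Pp(\Psi^!_{\bm x,\bm s}\in\dd\psi)\;\prod_{\ell=1}^kw_{a_\ell}(s_\ell)\,\rho^{(k)}(\dd\bm s\mid\bm x)\;\tilde m^{(k)}(\dd\bm x).
\]
Integrating out $\psi$ and $\bm s$ gives Theorem~\ref{thm:marg}. Integrating out $\psi$ and normalizing in $\bm s$ gives Theorem~\ref{thm:post}(i), and normalizing in $\psi$ gives Theorem~\ref{thm:post}(ii). The normalizing constants are marginal densities of a finite measure, so they are a.s.\ positive and finite. Finally, given the $Y_j$'s and the sample, the $A_{n+1,j}$'s are independent Bernoulli variables with means $S_j$. Separating the observed indexes from the unseen ones gives Theorem~\ref{thm:pred}.
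\end{proof}

\section{An auxiliary result on mixed binomial processes}\label{app:mb}

The next lemma is classical \citep[Theorem 3.7]{Kal17}. We prove it for completeness.

\begin{lemma}\label{lem:ext}
Let $\Phi$ be a point process, and let the measurable sets $C_n$ increase to the whole space. If the restriction of $\Phi$ to each $C_n$ is mixed binomial, then $\Phi$ is mixed Poisson or mixed binomial.
\end{lemma}

\begin{proof}
Put $K_n=\Phi(C_n)$. The case $\Phi=0$ a.s.\ is trivial, so after discarding the first few sets we may assume $\Pp(K_1>0)>0$. Let $G_n$ be the common law of the points in $C_n$. By restriction, $G_m=G_n(\,\cdot\mid C_m)$ for $m\le n$. Hence the measures $G_n/G_n(C_1)$ increase to a measure $\nu$ with $G_n=\nu(\,\cdot\cap C_n)/c_n$, where $c_n=\nu(C_n)<\infty$. Let $c=\lim c_n\le\infty$. Along a subsequence, $K_n/c_n$ converges in law to some $\gamma$ in the compact space $[0,\infty]$.

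Let $f\ge0$ be bounded and vanish outside some $C_m$, and suppose $t=\int(1-e^{-f})\,\dd\nu>0$. By \eqref{eq:laplace}, $\E\,e^{-\int f\dd\Phi}=\E\{(1-t/c_n)^{K_n}\}$ for $n\ge m$. The numbers $r_n=(1-t/c_n)^{c_n}$ converge to a limit $r\in(0,1)$, so $r_n^u\to r^u$ uniformly in $u\in[0,\infty]$. Therefore
\begin{equation}\label{eq:limit}
\E\,e^{-\int f\dd\Phi}=\E(r^\gamma)=
\begin{cases}
\E(e^{-t\gamma})&\text{if }c=\infty,\\
\E\{(1-t/c)^{c\gamma}\}&\text{if }c<\infty.
\end{cases}
\end{equation}
For $f=\varepsilon1_{C_1}$, the left side tends to one as $\varepsilon\to0$, while the right side is at most $\Pp(\gamma<\infty)$. Thus $\gamma<\infty$ a.s., and \eqref{eq:limit} also holds when $t=0$, both sides being one. If $c=\infty$, it is the Laplace functional of a mixed Poisson process. If $c<\infty$, then $c\gamma$ is a limit in law of the $K_n$'s and so is integer valued, and \eqref{eq:limit} is the Laplace functional of a mixed binomial process.
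\end{proof}

\section{Proof of Theorem \ref{thm:suff}}\label{app:suff}

Attach to each label its whole sequence of indicators $A_j=(A_{i,j})_{i\ge1}$, which is a.s.\ nonzero because $S_j>0$. On the space $\X\times(\{0,1\}^{\N}\setminus\{0\})$, define
\[
\Phi=\sum_j\delta_{(X_j,A_j)},\qquad C_n=\{(x,a):a_i=1\text{ for some }i\le n\}.
\]
The sets $C_n$ increase to the whole space, and $\Phi(C_n)=K_n<\infty$.

\subsection{Sufficiency}

If $\Psi$ is Poisson, mixed Poisson or mixed binomial, then so is $\Phi$, by property (a). The sample is a function of the restriction of $\Phi$ to $C_n$, and $Z'_{n+1}$ is a function of its restriction to $C_n^c$. Property (b) gives (P2), and (P1) in the Poisson case. The condition $S_j<1$ has not been used.

\subsection{Necessity}

Assume (P2), which is implied by (P1). In Steps 1--3 the sample size $n\ge1$ is fixed.

\medskip
\noindent\emph{Step 1: adding one feature.}
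For measurable $D\subseteq\W_n^k$, let $H=\{K_n=k,\,(W_1,\ldots,W_k)\in D\}$, so that $J_k(D)=k!\,\Pp(H)$. For every Borel set $B\subseteq\X$ and nonzero pattern $b$,
\begin{equation}\label{eq:add}
J_{k+1}(D\times B\times\{b\})=k!\,\E\Big[\int_{B\times(0,1)}\Big(\frac{s}{1-s}\Big)^{|b|}\Psi'_n(\dd x\,\dd s);\,H\Big].
\end{equation}
To see this, expand both sides by Lemma~\ref{lem:count}. Each becomes a sum over $k$ distinct indexes $\bm j$ and one further index $q$. The terms agree because, as $S_q<1$,
\[
w_b(S_q)\,v_n(\Psi_{-(\bm j,q)})=\Big(\frac{S_q}{1-S_q}\Big)^{|b|}v_n(\Psi_{-\bm j}).
\]
In particular $J_k=0$ implies $J_{k+1}=0$, and so $J_0>0$.

\medskip
\noindent\emph{Step 2: the posterior mean of the unseen features depends only on $k$.}
Suppose $\Pp(H)>0$, and let $\eta_H=\E\{\Psi'_n(\cdot)\mid H\}$. The measure $s\,\eta_H(\dd x\,\dd s)$ is finite, by \eqref{eq:add} with $|b|=1$. An unseen feature of probability $s$ is first displayed by individual $n+i+1$ with probability $s(1-s)^i$. Hence
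\begin{equation}\label{eq:moments}
\int_{B\times(0,1)}(1-s)^i\,s\,\eta_H(\dd x\,\dd s)=\E\{Z'_{n+i+1}(B)\mid H\},\qquad i\ge0.
\end{equation}
By (P2), $\E\{Z'_{n+i+1}(B)\mid\F_{n+i}\}$ is a function of $K_{n+i}$. Since $K_{m+1}=K_m+Z'_{m+1}(\X)$, (P2) also shows that conditioning on $\F_m$ turns a nonnegative function of $K_{m+1}$ into a function of $K_m$. By the tower property, $\E\{Z'_{n+i+1}(B)\mid\F_n\}$ is a function of $K_n$. The event $H$ is determined by $\F_n$ and the independent auxiliary randomness, so the right side of \eqref{eq:moments} depends on $H$ only through $k$.

By the Weierstrass theorem, the finite measure $s\,\eta_H(B\times\dd s)$ is determined by the integrals \eqref{eq:moments}. As $B$ is arbitrary, $\eta_H$ equals a measure $\eta_k$ that does not depend on $D$. Under (P1), the right side of \eqref{eq:moments} does not depend on $H$ at all, so $\eta_k=\eta_0$.

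\medskip
\noindent\emph{Step 3: the observed features are i.i.d.}
Set $\eta_k=\eta_0$ when $\Pp(K_n=k)=0$. By Step 2, identity \eqref{eq:add} reads
\[
J_{k+1}=J_k\otimes\lambda_k,\qquad\text{where}\quad
\lambda_k(B\times\{b\})=\int_{B\times(0,1)}\Big(\frac{s}{1-s}\Big)^{|b|}\eta_k(\dd x\,\dd s).
\]
Thus $J_k=J_0\,\lambda_0\otimes\cdots\otimes\lambda_{k-1}$. The measure $J_k$ is finite and symmetric, so if it is nonzero then all its factors are finite and proportional to $\lambda_0$. Given $K_n=k\ge1$, the $W_\ell$'s are therefore i.i.d.\ from $\lambda_0/\lambda_0(\W_n)$. In other words, $\sum_{\ell\le K_n}\delta_{W_\ell}$ is mixed binomial. Under (P1) we also have $\Pp(K_n=k)=J_0\,\lambda_0(\W_n)^k/k!$, so $K_n$ is Poisson distributed.

\medskip
\noindent\emph{Step 4: from the samples to the prior.}
Let $N\ge n$. Apply Step 3 to the sample of size $N$, and restrict the resulting process to the patterns that have a one among their first $n$ entries. By property (a), given $K_n=k$, the randomly ordered points of $\Phi$ in $C_n$, with their sequences cut after $N$ entries, are i.i.d.\ from a law that does not depend on $k$. Since $N$ is arbitrary and cylinder sets determine laws, the same holds without cutting. So the restriction of $\Phi$ to each $C_n$ is mixed binomial, and $\Phi$ is mixed Poisson or mixed binomial by Lemma~\ref{lem:ext}. Under (P1) each restriction is Poisson, because $K_n$ is, and hence $\Phi$ is Poisson.

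By the strong law of large numbers, $\Psi$ is a.s.\ the image of $\Phi$ under the map
\[
(x,a)\longmapsto\Big(x,\ \limsup_{N\to\infty}\frac{a_1+\cdots+a_N}{N}\Big).
\]
By property (a), $\Psi$ belongs to the same class as $\Phi$. \qed

\end{document}
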